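# Short Proofs for Timed Opacity in Timed and Parametric Timed Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A timed system is opaque for an execution time if this time does not reveal whether a private location was visited. André, Lime, Marinho and Sun determined which of the resulting problems are decidable for timed automata, for parametric timed automata (PTAs), and for their lower/upper-bound subclass. We give a short proof of this classification in its original setting of dense time and rational-valued parameters. The only result we import is the undecidability of halting for two-counter machines. For timed automata, one backward iteration replaces the region graph and the logical decision procedures. For full timed opacity in PTAs, one direct reduction replaces time-bounded reachability and the splitting of parameters. It needs four clocks and a single rational parameter, used only as an upper bound, which answers two questions left open in the original paper.

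**Keywords:** opacity, timed automata, parametric timed automata, undecidability

## 1 Introduction

The response time of a system can reveal what the system did. We consider an attacker who knows a timed automaton (TA) modeling the system, measures the duration of an execution, and wants to learn whether a private location was visited.

**Opacity.** An execution time is *opaque* if it is the duration both of a run that visits the private location and of a run that avoids it. A TA is *fully opaque* if these two kinds of runs have the same durations. For a parametric timed automaton (PTA), the two *emptiness* problems ask whether any parameter valuation yields an opaque time, respectively full opacity.

The main theoretical result of André, Lime, Marinho and Sun [ALMS22] is the decidability classification of these problems. We prove it in the following form.

**Main theorem.** *Let time be dense and let parameters range over the non-negative rationals.*

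1. *For TAs, the set of opaque times is computable and full opacity is decidable, both in doubly exponential time.*
2. *Timed opacity emptiness is undecidable for PTAs with three clocks and one parameter.*
3. *Timed opacity emptiness is decidable for lower/upper-bound PTAs (L/U-PTAs).*
4. *Full timed opacity emptiness is undecidable for PTAs with four clocks and one parameter that occurs only as an upper bound. It is therefore undecidable for L/U-PTAs and for general PTAs.*

In the arXiv numbering of [ALMS22], item 1 gives Propositions 1 and 2, and items 2 and 3 give Theorems 1 and 2. Item 4 gives both Theorem 3 (four clocks, two parameters) and Theorem 4 (four clocks, four parameters), since unused parameters can be added. We do not revisit the results of that paper on synthesis, or its experiments.

**Contributions for TAs.** We compute the states from which the target is reachable in a prescribed time, going backwards one time unit per step. Each step applies the same map to an element of a finite set. Periodicity of the execution times follows at once.

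**Contributions for parametric TAs.** A guard $x\le p$ cannot force a delay to be exactly $p$, so a machine simulated with such guards can make errors. In our encoding, errors cost time. A public branch, free of the machine's control, sets the shortest time in which a certain task can be completed. Full opacity requires the private branch to match this time, which leaves too little room for an error to change the computation.

**Outline.** Section 2 discusses earlier proofs. Sections 3 and 4 give the definitions. Section 5 proves item 1, Section 6 proves items 2 and 3, and Section 7 proves item 4. Section 8 concludes.

## 2 Related works

**Opacity and timed automata.** Opacity is undecidable for TAs when the attacker sees timestamped actions [Cas09]. For the execution-time attacker, the decidability proof of [ALMS22] combines the duration analysis of [BDR08] with a decision procedure for mixed real-integer arithmetic [Wei99]. The proof in [ALLMS23] invokes parametric TCTL model checking.

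The simplest earlier proof we know is that of [ALM23]. It passes through the region construction [AD94] to unary finite automata and compares their languages. Dépernet and Lefaucheux [DL26] show that its coNEXPTIME bound for full opacity is optimal. Our proof is more elementary but does not attain that bound.

**Execution times and timed automata.** The eventual periodicity of execution times is known [BDR08, Ros19]. Section 5 derives it from two existing ideas: backward computation on clock constraints [HNSY94], and an extra clock measuring time units [BDR08].

**Undecidability with parameters.** For full opacity, [ALMS22] starts from the undecidability of time-bounded parametric reachability [ALM20]. Its L/U proof then splits each parameter into two and adds gadgets that exclude valuations in which the copies differ. Section 7 needs none of these steps.

The conclusion of [ALMS22] asks whether fewer parameters restore decidability, and whether undecidability persists with upper-bound parameters only. Item 4 answers both questions. An incomparable result, with one clock and many integer parameters, is obtained in [AAL24] from Hilbert's tenth problem. With upper-bound parameters only, undecidability was known for nested TCTL properties [ALR18].

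**Borrowed ideas.** Storing counters in the offsets of periodically reset clocks is standard [AHV93, Mil00, BBLS15], and Section 6.1 is a compact version of this technique. Writing counters as differences of increasing registers is folklore. Ruling out the errors of a lossy simulation by a final global count is familiar from lossy counter machines, see for example [Sch10]. What is new here, to our knowledge, is that the comparison of execution times performs this count. Section 6.2 is the monotonicity argument of [HRSV02, ALMS22], included for completeness.

## 3 Preliminaries

### 3.1 Clocks, parameters and guards

Clocks take values in $\mathbb R_{\ge0}$. A *parameter valuation* $v$ maps parameters to $\mathbb Q_{\ge0}$. A *guard* is a conjunction of constraints $x\bowtie\sum_i\alpha_ip_i+c$, where $x$ is a clock, the $p_i$ are parameters, $\alpha_i,c\in\mathbb Z$, and ${\bowtie}\in\{<,\le,\ge,>\}$. An equality abbreviates two inequalities.

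### 3.2 Parametric timed automata

A PTA $\mathcal A$ [AHV93] has finitely many locations, clocks, parameters and edges, and an initial location $\ell_0$. Each location $\ell$ carries a guard $I(\ell)$, its *invariant*. Each edge has a source, a target, a guard and a set of clocks to reset. Action labels play no role and are omitted.

Substituting a valuation $v$ gives a TA $v(\mathcal A)$. A change of time unit makes its constants integers.

A *state* is a pair $(\ell,\mu)$ where the clock valuation $\mu$ satisfies $I(\ell)$. There are two kinds of transitions between states:

- A *delay* adds the same $t\ge0$ to all clocks while the invariant holds.
- A *discrete transition* follows an edge whose guard holds and sets the clocks it resets to $0$.

A *trajectory* is a finite sequence of consecutive transitions. Its *duration* is the sum of its delays. A *run* is a trajectory from $s_0=(\ell_0,\vec0)$ made of pairs, each consisting of a delay followed by a discrete transition.

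A parameter is an *upper-bound parameter* if its coefficient is $\ge0$ in all constraints with $<$ or $\le$, and $\le0$ in all constraints with $>$ or $\ge$. *Lower-bound parameters* are defined with the opposite signs. In an *L/U-PTA* [HRSV02], the parameters are partitioned into these two kinds. In a *U-PTA* [BL09], all are upper-bound parameters.

### 3.3 Two-counter machines

A two-counter machine has a finite control and two counters in $\mathbb N$, initially zero. An instruction increments a counter, decrements a positive counter, or checks that a counter is zero. It is undecidable whether such a machine can reach a given control state [Min67].

## 4 Timed opacity problems

Fix a private location $\ell_{priv}$ and a final location $\ell_f$. A run ending in $\ell_f$ is *private* if it visits $\ell_{priv}$ with no earlier visit to $\ell_f$. It is *public* if it never visits $\ell_{priv}$. Let $D_{priv}$ and $D_{pub}$ be the sets of durations of private and public runs.

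The *opaque times* are the elements of $D_{priv}\cap D_{pub}$. The TA is *fully opaque* if $D_{priv}=D_{pub}$. We study the following problems of [ALMS22], in which the two locations are part of the input.

- **Timed opacity computation.** Given a TA, compute its opaque times.
- **Full timed opacity decision.** Given a TA, decide whether it is fully opaque.
- **Timed opacity emptiness.** Given a PTA $\mathcal A$, is the set of $v$ such that $v(\mathcal A)$ has an opaque time empty?
- **Full timed opacity emptiness.** Given a PTA $\mathcal A$, is the set of $v$ such that $v(\mathcal A)$ is fully opaque empty?

## 5 Timed opacity problems for timed automata

### 5.1 Computing execution times

Consider a TA with integer constants of absolute value at most $K$, where $K\ge1$. Add a clock $z$ that is never tested or reset.

An *atom* is a constraint $x\bowtie c$ with $0\le c\le K$, or $x-y\bowtie c$ with $|c|\le K$, where $c$ is an integer. Since clocks are non-negative, a constraint $x\bowtie c$ with $c<0$ is just a truth value. A *zone* is the set of states with a given location that satisfy a conjunction of atoms. We always include the invariant in this conjunction. There are finitely many zones.

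Write $\mathrm{Pre}^*(U)$ for the set of states from which some trajectory leads to $U$.

**Lemma 1.** *The predecessors of a zone by a given edge form a computable zone, and so do its predecessors by delays. Hence, if $U$ is a union of zones, then $\mathrm{Pre}^*(U)$ is a computable union of zones.*

*Proof.* For an edge, substitute $0$ for the reset clocks, then add the guard and the source invariant. The substitution turns each atom into an atom or a truth value.

For delays, invariants are convex. We therefore require the invariant at $\mu$, and some $t\ge0$ such that $\mu+t$ lies in the zone. Atoms on differences do not depend on $t$. The remaining conditions give lower bounds $0$ and $c-x$ on $t$, and upper bounds $c'-y$. A suitable $t$ exists iff every lower bound is at most every upper bound, strictly so if either is strict. These comparisons are $y\le c'$ and $y-x\le c'-c$, or their strict forms. They are atoms because $c,c'\in[0,K]$.

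To obtain $\mathrm{Pre}^*(U)$, add predecessors until no new conjunction appears. ∎

Call $D\subseteq\mathbb R_{\ge0}$ *periodic* if it is a union of integer points and intervals $(n,n+1)$, and there are integers $m,\pi\ge1$ such that $d\in D\iff d+\pi\in D$ for all $d\ge m$. Such a set is described by $m$, $\pi$, and the multiples of $1/2$ that it contains below $m+\pi$.

**Proposition 1.** *For every set $F$ of locations, the set $D$ of durations of runs ending in $F$ is periodic. A description of $D$ is computable in doubly exponential time.*

*Proof.* Write $(s,\tau)$ for a state $s$ of the original TA extended with $z=\tau$. Let $G$ be the set of states in which an edge into $F$ can be taken immediately. By Lemma 1, $G$ is a union of zones. Define
$$W_n=\{(s,\tau): 0\le\tau\le1,\text{ and a trajectory of duration } n+1-\tau \text{ leads from } s \text{ to } G\}.$$
Cutting a trajectory at a moment when $z=1$ gives
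$$W_0=\mathrm{Pre}^*\{(s,1):s\in G\},\qquad W_{n+1}=\mathrm{Pre}^*\{(s,1):(s,0)\in W_n\}.$$
The last argument of $\mathrm{Pre}^*$ is obtained from $W_n$ by substituting $0$ for $z$ and then adding $z=1$. Thus each $W_n$ is a computable union of zones, and $W_{n+1}$ depends only on $W_n$. Iterating, we find $m,\pi\ge1$ with $W_m=W_{m+\pi}$. Then $W_n=W_{n+\pi}$ for all $n\ge m$.

Apart from the empty run, which contributes $0$ if $\ell_0\in F$, we have
$$D\cap[n,n+1]=\{n+1-\tau:(s_0,\tau)\in W_n\}.$$
All original clocks are $0$ in $s_0$, so the atoms of $W_n$ only compare $\tau$ with integers. They cannot distinguish two values in $(0,1)$. Hence $D$ is periodic, and its description can be read off the sets $W_n$.

For the running time, keep in each conjunction only the strongest upper bound on each of $x$, $-x$ and $x-y$. With location set $L$ and $H$ original clocks, this leaves at most $M=|L|(4K+3)^{(H+2)^2}$ descriptions of zones, an exponential number. Store $W_n$ as a set of these descriptions. One iteration takes exponential time, and a stored set recurs within $2^M+1$ iterations. ∎

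### 5.2 Computing opaque times and checking full opacity

**Theorem 1.** *For TAs, the timed opacity computation problem and the full timed opacity decision problem are solvable in doubly exponential time.*

*Proof.* Record two bits in the locations: whether $\ell_{priv}$ has been visited, and whether $\ell_f$ was visited before any visit to $\ell_{priv}$. The last location of a run now tells whether the run is private or public, so Proposition 1 describes $D_{priv}$ and $D_{pub}$.

Take the larger threshold $m$ and the product $\pi$ of the two periods. These are valid for both sets. Intersection and equality then reduce to inspecting the multiples of $1/2$ below $m+\pi$. ∎

## 6 Parametric timed opacity

### 6.1 Undecidability in general

Both of our reductions use machines whose registers only increase.

A *program* has a finite set of states, including distinct states $q_0$ and $q_h$, and a finite set of *instructions* $(q,i,T,q')$ with $i\in\{1,2,3\}$ and $T\subseteq\{1,2\}$. Such an instruction moves from $q$ to $q'$ and increments register $i$. The set $T$ specifies equality tests, as follows. A vector $u\in\mathbb R^3$ *fits* $T$ if
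$$u_1\le u_2\le u_3\qquad\text{and}\qquad u_j=u_{j+1}\ \text{ for all } j\in T.$$

A *path* is a sequence of $k\ge0$ consecutive instructions. We write $i_r$ and $T_r$ for the data of the $r$-th one. The register vector $n^r$ after $r$ steps is given by
$$n^r_j=|\{s\le r:i_s=j\}|.$$
The path is *legal* if $n^r$ fits $T_r$ for $1\le r\le k$. The program *halts* if there is a legal path from $q_0$ to $q_h$.

**Lemma 2.** *Halting of programs is undecidable.*

*Proof.* Represent two counters by $C_1=n_2-n_1$ and $C_2=n_3-n_2$. Translate each machine instruction by the following table, using fresh intermediate states and $T=\emptyset$ unless stated otherwise.

| Machine instruction | Registers incremented, in order |
|---|---|
| increment $C_1$ | $3,2$ |
| increment $C_2$ | $3$ |
| decrement $C_1$ | $1$ |
| decrement $C_2$ | $2,1$ |
| check $C_j=0$ | $3,2,1$, with $T=\{j\}$ on the last step |

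Each sequence has the intended effect on the counters, and is legal exactly when the machine instruction is enabled. ∎

**Theorem 2.** *Timed opacity emptiness is undecidable for PTAs with three clocks and one rational-valued parameter.*

*Proof.* Given a program, we build a PTA $\mathcal A_=$ with clocks $x_1,x_2,x_3$, a parameter $p$, and no invariants. Each instruction $(q,i,T,q')$ becomes a chain of three edges from $q$ to $q'$, through fresh locations:

- Edge $j$ resets $x_j$. Its guard is $x_j=p$ if $j=i$, and $x_j=1$ otherwise.
- For each $j\in T$, edge $j+1$ also requires $x_j=0$.

Add new locations $\ell_0,\ell_{priv},\ell_f$ and an edge $\ell_0\to\ell_{priv}$ guarded by $x_1=1\wedge x_1<p$. Add unguarded edges $\ell_{priv}\to q_0$, $q_h\to\ell_f$ and $\ell_0\to\ell_f$. Every duration is public, so an opaque time exists iff a private run exists.

A private run requires $v(p)=1+\varepsilon$ with $\varepsilon>0$, and follows a path from $q_0$ to $q_h$. The guards force the $r$-th reset of $x_j$ to occur at time $r+\varepsilon n^r_j$. In the $r$-th chain, the clocks are reset in order, and $x_j$ and $x_{j+1}$ are reset at the same time if $j\in T_r$. Hence $n^r$ fits $T_r$, and the program halts.

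Conversely, take a legal path from $q_0$ to $q_h$, let $N\ge1$ bound its registers, and put $\varepsilon=1/N$. The times $r+\varepsilon n^r_j$ lie in $[r,r+1]$, come in the required order, and satisfy all guards. Entering $\ell_{priv}$ and $q_0$ at time $1$ gives a private run. Lemma 2 concludes the proof. ∎

### 6.2 A decidable subclass

**Theorem 3.** *Timed opacity emptiness is decidable for L/U-PTAs.*

*Proof.* Given an L/U-PTA $\mathcal A$, delete every inequality in which an upper-bound parameter has a nonzero coefficient, and set the lower-bound parameters to $0$. Call the resulting TA $\mathcal A_\infty$. Both operations weaken constraints, so an opaque time of any $v(\mathcal A)$ is an opaque time of $\mathcal A_\infty$.

Conversely, take a private and a public run of $\mathcal A_\infty$ with the same duration $d$. All clock values along them lie in $[0,d]$. Let $v$ assign $0$ to the lower-bound parameters and $B$ to the upper-bound ones. As $B$ grows, every deleted upper bound tends to $+\infty$ and every deleted lower bound tends to $-\infty$. For large $B$, both runs are therefore runs of $v(\mathcal A)$.

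It thus suffices to apply Theorem 1 to $\mathcal A_\infty$. ∎

## 7 Parametric full timed opacity

### 7.1 The construction

Take a program and add the three loops $(q_h,i,\emptyset,q_h)$ for $i=1,2,3$. This does not affect halting.

The PTA $\mathcal A_\le$ has clocks $x_1,x_2,x_3,z$, a parameter $p$, and no invariants. Each instruction $(q,i,T,q')$ becomes a chain of four edges from $q$ to $q'$, called a *round*:

- For $j=1,2,3$, edge $j$ resets $x_j$. Its guard is $x_j\le p$ if $j=i$, and $x_j\le1$ otherwise.
- For each $j\in T$, edge $j+1$ also requires $x_j=0$.
- Edge $4$ has guard $z=1$ and resets $z$.

Add new locations $\ell_0,\ell_{priv},\ell_f$ and six edges:

| Edge | Guard | Reset | Role |
|---|---|---|---|
| $\ell_0\to\ell_{priv}$ | $x_1=1\wedge x_1<p$ | none | become private |
| $\ell_{priv}\to q_0$ | $x_1=1$ | $z$ | private entry |
| $\ell_0\to q_h$ | $x_1=1$ | $z$ | public entry |
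| $q_h\to\ell_f$ | $x_1=0$ | none | exit |
| $\ell_{priv}\to\ell_f$ | $x_1=1$ | none | shortcut |
| $\ell_0\to\ell_f$ | $x_1=1$ | none | shortcut |

The parameter occurs only as an upper bound, so $\mathcal A_\le$ is a U-PTA. Runs through a shortcut have duration $1$, and serve only to exclude valuations with $v(p)\le1$. We call the other runs to $\ell_f$ *long*.

Let $v(p)=1+\varepsilon$ with $\varepsilon>0$, and let $e_1,e_2,e_3$ be the unit vectors of $\mathbb R^3$.

**Lemma 3.** *A long run with $k$ rounds has duration $k+1$. Such runs correspond exactly to the following data: a path of length $k$ ending in $q_h$, which starts in $q_0$ for a private run and in $q_h$ for a public run, and vectors $\varphi^0=\vec0$ and $\varphi^1,\dots,\varphi^k\in[0,1]^3$ such that*

- *(a) $\varphi^r$ fits $T_r$, for $1\le r\le k$;*
- *(b) $\varphi^r\le\varphi^{r-1}+\varepsilon e_{i_r}$ componentwise, for $1\le r\le k$;*
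- *(c) $\varphi^k=(1,1,1)$.*

*Proof.* The entry edge resets $z$ at time $1$, so round $r$ occupies the interval $[r,r+1]$. Let $r+\varphi^r_j$ be the time at which this round resets $x_j$. The convention $\varphi^0=\vec0$ accounts for the clocks starting at time $0$.

The order of the edges and the tests $x_j=0$ say exactly (a). When edge $j$ is taken, $x_j$ has value $1+\varphi^r_j-\varphi^{r-1}_j$, so the upper bounds say exactly (b). The exit is taken no earlier than time $k+1$, and $x_1$ was last zero at time $k+\varphi^k_1$. The exit is thus possible iff $\varphi^k_1=1$, and then only at time $k+1$. By (a), this condition is equivalent to (c). ∎

The path of a long run need not be legal, because $\varphi^r$ may fall behind $\varepsilon n^r$. The next lemma shows that this cannot affect the fastest runs.

**Lemma 4.** *Let $N=\lceil1/\varepsilon\rceil$.*

1. *Every long run has at least $3N$ rounds. If it has exactly $3N$, its path is legal.*
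2. *Suppose a legal path from $q\in\{q_0,q_h\}$ to $q_h$ keeps all registers at most $N$. Then, for every $k\ge3N$, some long run with $k$ rounds enters the program at $q$.*

*Proof.* (1) Consider a long run with $k$ rounds, and define the *lag*
$$\lambda^r_j=\varepsilon n^r_j-\varphi^r_j .$$
It starts at $0$ and, by (b), never decreases with $r$. By (c), $\lambda^k_j=\varepsilon n^k_j-1$. Hence $n^k_j\ge N$ for each $j$, and $k=n^k_1+n^k_2+n^k_3\ge3N$.

If $k=3N$, then every $n^k_j$ equals $N$. So, for all $r$ and $j$,
$$0\le\lambda^r_j\le\varepsilon N-1<\varepsilon,\qquad\text{and therefore}\qquad n^r_j=\lceil\varphi^r_j/\varepsilon\rceil .$$
Applying the same non-decreasing function to all coordinates preserves both $\le$ and $=$. By (a), $n^r$ fits $T_r$, so the path is legal.

(2) Use the loops at $q_h$ to raise register $3$ to $N$, then register $2$, then register $1$. The extended path is legal and has length $3N$. The vectors $\varphi^r=n^r/N$ satisfy (a) and (c), and they satisfy (b) because $1/N\le\varepsilon$. Any number of further loops can be appended, keeping $\varphi^r=(1,1,1)$. Lemma 3 gives the runs. ∎

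### 7.2 Undecidability for U-PTAs

**Theorem 4.** *Full timed opacity emptiness is undecidable for U-PTAs with four clocks and one rational-valued parameter, even without invariants.*

*Proof.* By Lemma 2, it suffices to show that some $v(\mathcal A_\le)$ is fully opaque iff the program halts.

($\Rightarrow$) Suppose $v(\mathcal A_\le)$ is fully opaque. Duration $1$ is public, hence private, so $\ell_{priv}$ is reachable and $v(p)=1+\varepsilon$ with $\varepsilon>0$. Let $N=\lceil1/\varepsilon\rceil$. Lemma 4(2), applied to the empty path at $q_h$, shows that $3N+1$ is a public duration. Hence some private run has $3N$ rounds. By Lemma 4(1), its path from $q_0$ to $q_h$ is legal.

($\Leftarrow$) Take a legal path from $q_0$ to $q_h$, let $N\ge1$ bound its registers, and set $v(p)=1+1/N$. Both shortcuts can be taken. Apply Lemma 4(2) to this path and to the empty path at $q_h$. Together with Lemma 4(1), this gives
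$$D_{priv}=D_{pub}=\{1\}\cup\{3N+1,\,3N+2,\,\dots\}.$$
So $v(\mathcal A_\le)$ is fully opaque. ∎

Theorems 1–4 are the four items of the main theorem.

## 8 Conclusion

The decidability classification of [ALMS22] follows from the finiteness of backward zone computation, the monotonicity of L/U-PTAs, and one encoding of counter machines. For full opacity, matching the fastest public run forces the private simulation to be correct, so a single upper-bound parameter suffices for undecidability.

The proof of Theorem 4 uses the values $p=1+1/N$ and a fourth clock. It does not settle the problem for U-PTAs with integer-valued parameters, or with at most three clocks.
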